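# UNIQUE FACTORIZATION OF REDUCED NOISY PROBABILITY MODELS INTO GAUSSIAN, POISSON AND PRIME PARTS

Claude

*Autonomous unpublished manuscript*

This article determines the ways in which a joint distribution can be written as a direct product in the sense of Geiger and Pearl. The variables may have arbitrary standard Borel domains. We assume that the model is *reduced* (each variable is minimal sufficient for the others) and *noisy* (each variable either has maximal correlation less than 1 with the others, or has a joint density with them and shares no nontrivial event with them). Under these assumptions we prove that (1) the model is, in exactly one way, the product of a Gaussian part, a Poisson part having no prime or Gaussian factors, and at most countably many non-Gaussian primes, (2) outside the Gaussian part any two factorizations have a common refinement, and inside it all factorizations are linear, (3) models with finite domains factor uniquely into primes, which can be found in polynomial time in the strictly positive case and (4) finitely many independent prime sources are identifiable from arbitrary invertible measurable mixtures if and only if no two of them are isomorphic and Gaussian. Examples show that neither assumption can be dropped.

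*Key words and phrases.* Direct product, conditional independence, unique factorization, maximal correlation, Kac–Bernstein theorem, nonlinear independent component analysis.

**1. Introduction.** Two probability models over the same attributes can be combined by sampling them independently and letting each attribute report both of its values. Geiger and Pearl (1993) showed that this *direct product* satisfies exactly the independence statements common to its factors. They used it to assemble perfect models, for graphs and for arbitrary lists of statements, out of simple pieces.

We study the opposite problem: given the assembled model, can the pieces be recovered? The values of an attribute carry no structure, so a factorization may involve an arbitrary recoding of every variable. For a single variable the question is hopeless, since a continuous variable splits into independent parts in countless ways. For dependent variables there is at least one obstruction: two independent copies of a Gaussian model can be rotated into two other independent copies.

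We show that Gaussian factors are the only source of ambiguity, provided that the model is reduced and noisy. The first condition is a normalization, which is reached by merging indistinguishable values and changes no independence statement. The second holds whenever the joint density is strictly positive, and in many singular and infinite-dimensional models as well. No smoothness, moment or linearity condition is imposed.

The result has the form of de Rham's (1952) theorem on Riemannian products, with the Gaussian factor in the place of the Euclidean one. Three lines of earlier work are close to it.

The first begins with the theorem of Kac (1939) and Bernstein (1941) on independent sums and differences. Courtade (2024) describes the measures on $\mathbb R^m$ that split along a family of subspaces, and Zhao (2026) has related results in Hilbert space. There the splittings are assumed to be linear. Here a linear structure has to be constructed.

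The second is the theory of continuous products of probability spaces. Such a product is of Gaussian and Poisson type when it is generated by additive functions [Feldman (1971)], but in general it need not be so generated [Tsirelson and Vershik (1998) and Tsirelson (2014)]. That theory starts from a given Boolean algebra of factors. We treat all factors at once and prove that additive functions generate.

The third is nonlinear independent component analysis. Independent sources cannot in general be recovered from a nonlinear mixture [Hyvärinen and Pajunen (1999)], but dependence across times or views can make them identifiable [Sprekeler, Zito and Wiskott (2014), Hyvärinen and Morioka (2017), Gresele et al. (2019), Hälvä et al. (2021) and Schell and Oberhauser (2023)]. These works give sufficient conditions for smooth mixing maps. We obtain a necessary and sufficient condition for measurable ones.

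Section 2 contains the definitions. Section 3 constructs coordinates in which all factorizations of a reduced noisy model are linear. Section 4 shows that incompatible factorizations produce a Gaussian factor, and Section 5 proves the decomposition theorem. Sections 6 and 7 treat discrete models and source separation. Section 8 gives examples, and Section 9 summarizes the results.

**2. Preliminaries.** Let $U=\{1,\dots,n\}$, $n\ge2$, be a set of attributes. All $\sigma$-fields are taken modulo null sets. We write $E_{\mathcal A}$ for conditional expectation given $\mathcal A$, and $L^2_0(\mathcal A)$ for the real, square integrable, $\mathcal A$-measurable functions of mean zero.

DEFINITION. A *model* $M$ over $U$ is a family $x_1,\dots,x_n$ of random variables with standard Borel domains and joint distribution $P$. Two models are *isomorphic* if one is carried to the other by measurable recodings of the individual variables, each invertible outside a null set.

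Up to isomorphism, $M$ is determined by the fields $\mathcal X_i=\sigma(x_i)$. For any $n$-tuple of fields $\mathcal A=(\mathcal A_i)$ and any $Z\subseteq U$, put $\mathcal A_Z=\bigvee_{i\in Z}\mathcal A_i$ and $\mathcal A_{-i}=\mathcal A_{U\setminus\{i\}}$.

DEFINITION. A *factorization* of $M$ is a pair $(\mathcal A,\mathcal B)$ of $n$-tuples of fields such that $\mathcal X_i=\mathcal A_i\vee\mathcal B_i$ for every $i$, and $\mathcal A_U$ is independent of $\mathcal B_U$. The models $\mathcal A$ and $\mathcal B$ are *factors* of $M$, and $M=\mathcal A\otimes\mathcal B$ is their *direct product*. Countable products are defined in the same way. A model is *trivial* if all its variables are constant. It is *prime* if it is nontrivial and each of its factorizations has a trivial factor.

For finite domains this is the product of Geiger and Pearl (1993), taken up to isomorphism. Factors are regarded as equal only if they consist of the same fields. Our uniqueness statements are therefore stronger than uniqueness up to isomorphism.

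DEFINITION. A model is *Gaussian* if $\mathcal X_i=\sigma(\Gamma_i)$, where $\Gamma_1,\dots,\Gamma_n$ are closed linear spaces of jointly normal variables of mean zero. It is *Poisson* if there are a Poisson process $\Pi$ with $\sigma$-finite intensity, measurable subsets $S_i$ of its state space and measurable maps $\tau_i$ on $S_i$, such that $\mathcal X_i$ is generated by the point process $\tau_i(\Pi\cap S_i)$.

We often use the following standard fact. If $\mathcal F$ and $\mathcal G$ are independent fields, with subfields $\mathcal F'$ and $\mathcal G'$, then

$$
L^2(\mathcal F\vee\mathcal G)=L^2(\mathcal F)\otimes L^2(\mathcal G),\qquad E_{\mathcal F'\vee\mathcal G'}=E_{\mathcal F'}\otimes E_{\mathcal G'}. \tag{1}
$$

In particular, $\mathcal F'\vee\mathcal G'=\mathcal F\vee\mathcal G$ only if $\mathcal F'=\mathcal F$ and $\mathcal G'=\mathcal G$.

DEFINITION. A subfield of $\mathcal X_i$ is *sufficient* if $\mathcal X_i$ and $\mathcal X_{-i}$ are conditionally independent given it. The least sufficient subfield, $\mathcal S_i$, is generated by the functions $E_{\mathcal X_i}g$ with $g\in L^2(\mathcal X_{-i})$. The model $(\mathcal S_i)$ is the *reduction* of $M$, and $M$ is *reduced* if $\mathcal S_i=\mathcal X_i$ for every $i$.

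In other words, a model is reduced if, outside a null set, distinct values of a variable induce distinct conditional distributions of the other variables.

LEMMA 1. *The reduction of $M$ is reduced and satisfies the same conditional independence statements as $M$. The reduction of a product of two models is the product of their reductions. Hence such a product is reduced if and only if both factors are.*

PROOF. For bounded $\mathcal X_j$-measurable $f_j$, let $\bar f_j=E_{\mathcal S_j}f_j$. By sufficiency we may replace the functions one at a time, so $E\prod f_j=E\prod\bar f_j$. Testing against products gives, for every $Z\subseteq U$,

$$
E_{\mathcal X_Z}\prod_{j\notin Z}f_j=E_{\mathcal S_Z}\prod_{j\notin Z}\bar f_j .
$$

Thus the two models have the same independence statements. The case $Z=\{i\}$ shows that the reduction is reduced. In a factorization, (1) gives $E_{\mathcal X_i}(gh)=E_{\mathcal A_i}g\cdot E_{\mathcal B_i}h$ for $g\in L^2(\mathcal A_{-i})$ and $h\in L^2(\mathcal B_{-i})$. This proves the remaining assertions. $\square$

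DEFINITION. A model is *noisy* if every attribute $i$ satisfies at least one of the following conditions.

(N1) There is $\rho<1$ such that $|E(fg)|\le\rho\|f\|\,\|g\|$ for all $f\in L_0^2(\mathcal X_i)$ and $g\in L_0^2(\mathcal X_{-i})$.

(N2) The distribution of $(x_i,x_{-i})$ is absolutely continuous with respect to the product of the distributions of $x_i$ and $x_{-i}$, and the field $\mathcal X_i\cap\mathcal X_{-i}$ is trivial.

A strictly positive density with respect to any product of $\sigma$-finite measures gives (N2). For countable domains, a model is noisy exactly when no nonconstant function of one variable is determined by the others.

Both conditions pass to subfields, and hence to factors and reductions. Both also pass from $M$ to $M\otimes M$. To see this, consider the positive contraction

$$
T=E_{\mathcal X_i}E_{\mathcal X_{-i}}\quad\text{on }L^2(\mathcal X_i). \tag{2}
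$$

Condition (N1) says that $T$ has norm less than 1 on $L_0^2(\mathcal X_i)$. Triviality of $\mathcal X_i\cap\mathcal X_{-i}$ says that $T$ fixes only the constants. Each property is inherited by $T\otimes T$, and absolute continuity is preserved by finite products.

**3. Linear coordinates.** This section shows that a reduced noisy model carries a linear structure that every factorization respects. We first convert (N2) into (N1) by a change of measure. The new measure is obtained from the square root of the density by a Perron–Frobenius argument.

LEMMA 2. *Let $M$ be noisy and let $i\in U$. There is a distribution $Q$ with the same null sets as $P$ such that:*

(a) *attribute $i$ satisfies* (N1) *under $Q$;*

(b) *every factorization under $P$ is a factorization under $Q$;*

(c) *every subfield of $\mathcal X_i$ that is sufficient under $Q$ is sufficient under $P$.*

PROOF. If (N1) holds, take $Q=P$. Otherwise write $x=x_i$ and $r=x_{-i}$. Let $\mu$ and $\nu$ be their distributions, and let $L(x,r)$ be the density of $P$ with respect to $\mu\times\nu$. The kernel $K=\sqrt L$ is square integrable, so it defines a compact operator from $L^2(\nu)$ to $L^2(\mu)$. Let $\lambda>0$ be its norm. Call a pair $(a,b)$ of unit vectors *extremal* if $\langle a,Kb\rangle=\lambda$. Such pairs exist, and they satisfy $Kb=\lambda a$ and $K^*a=\lambda b$.

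If $(a,b)$ is extremal, then so is $(|a|,|b|)$, and $a(x)b(r)\ge0$ almost surely under $P$. The equations $K|b|=\lambda|a|$ and $K^*|a|=\lambda|b|$ show that the events $\{a(x)=0\}$ and $\{b(r)=0\}$ coincide under $P$. By (N2) they are null. Then $\{a(x)>0\}$ and $\{b(r)>0\}$ also coincide, so $a$ has constant sign. Two functions of constant sign are not orthogonal. Therefore $\lambda$ is a simple singular value, and there is exactly one extremal pair with $a,b>0$. For this pair, put

$$
dQ=\lambda^{-1}a(x)K(x,r)b(r)\,d\mu\,d\nu .
$$

This distribution has the same null sets as $P$, and its marginals are $a^2\mu$ and $b^2\nu$.

We have $E^Q[f(x)g(r)]=\lambda^{-1}\langle af,K(bg)\rangle$. Hence (N1) holds under $Q$, with $\rho$ the ratio of the second singular value of $K$ to the first. This proves (a).

In a factorization, the measures $\mu,\nu$ and the density $L$ are products of the corresponding objects for the two factors, and both factors satisfy (N2) at $i$. Thus $K=K'\otimes K''$. The product of the positive extremal pairs of $K'$ and $K''$ is a positive extremal pair of $K$. By uniqueness it is $(a,b)$, so $Q$ is a product. This proves (b).

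Finally, let the statistic $s(x)$ be sufficient under $Q$. The conditional density of $r$ given $x$ under $Q$ is $K(x,r)b(r)/(\lambda a(x))$, and it has the form $k(s(x),r)$. Hence $L(x,r)=\lambda^2a(x)^2k(s(x),r)^2/b(r)^2$. Since $\int L(x,r)\,d\nu(r)=1$, the function $a$ depends only on $s(x)$. So $L$ depends only on $(s(x),r)$, which proves (c). $\square$

The operator (2) of a product is a tensor product, so the top of its nontrivial spectrum comes from single factors. This observation underlies the tensorization of maximal correlation [Witsenhausen (1975)] and the method of Sprekeler, Zito and Wiskott (2014). We carry it down through the whole spectrum, for all factorizations simultaneously. We write $p^\perp$ for $1-p$.

THEOREM 3. *Let $M$ be reduced and noisy. For each $i$ there is a separable Hilbert space $H_i$ of random variables with the following properties.*

(a) *$\sigma(H_i)=\mathcal X_i$, the only constant in $H_i$ is $0$, and convergence in $H_i$ implies convergence in probability.*

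(b) *For each factorization $(\mathcal A,\mathcal B)$ there is an orthogonal projection $p$ of $H_i$ such that $pH_i$ and $p^\perp H_i$ are, respectively, the sets of $\mathcal A_i$-measurable and of $\mathcal B_i$-measurable members of $H_i$. Moreover, $\mathcal A_i=\sigma(pH_i)$ and $\mathcal B_i=\sigma(p^\perp H_i)$.*

PROOF. Fix $i$. In this proof all expectations and norms refer to the distribution $Q$ of Lemma 2.

Call a subspace of $L^2_0(\mathcal X_i)$ *additive* if, for every factorization $(\mathcal A,\mathcal B)$ of $M$, it is invariant under $E_{\mathcal A_i}$ and $E_{\mathcal B_i}$ and all its members satisfy $f=E_{\mathcal A_i}f+E_{\mathcal B_i}f$. Let $H_i$ be the closed span of all additive subspaces. It is itself additive.

Put $\mathcal G=\sigma(H_i)$ and $R=1-E_{\mathcal G}$. For each factorization,

$$
\mathcal G=\sigma(E_{\mathcal A_i}H_i)\vee\sigma(E_{\mathcal B_i}H_i), \tag{3}
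$$

so by (1) the projection $R$ commutes with $E_{\mathcal A_i}$ and $E_{\mathcal B_i}$.

Let $\kappa\in(0,1)$ bound the norm of the operator $T$ of (2) on $L_0^2(\mathcal X_i)$. For $t>0$, let $F_t\subseteq L^2_0(\mathcal X_i)$ be its spectral subspace for the interval $(t,1]$. We claim that

$$
F_t\subseteq L^2(\mathcal G)\quad\text{implies}\quad F_{\kappa t}\subseteq L^2(\mathcal G). \tag{4}
$$

Consider any factorization. By (1), $T=T'\otimes T''$, where $T'$ and $T''$ are the restrictions of $T$ to $L^2(\mathcal A_i)$ and $L^2(\mathcal B_i)$. Thus $T$ preserves the three summands of

$$
L_0^2(\mathcal X_i)=L^2_0(\mathcal A_i)\oplus L^2_0(\mathcal B_i)\oplus\bigl[L^2_0(\mathcal A_i)\otimes L^2_0(\mathcal B_i)\bigr].
$$

Consequently the three components of any $f\in F_{\kappa t}$ lie in $F_{\kappa t}$.

On functions of mean zero, $T'$ and $T''$ have their spectra in $[0,\kappa]$. If two numbers in this interval have a product greater than $\kappa t$, then both are greater than $t$. The third component of $f$ therefore lies in

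$$
[F_t\cap L^2(\mathcal A_i)]\otimes[F_t\cap L^2(\mathcal B_i)],
$$

which by hypothesis is contained in $L^2(\mathcal G)$. It is annihilated by $R$, and so

$$
Rf=E_{\mathcal A_i}Rf+E_{\mathcal B_i}Rf .
$$

The space $RF_{\kappa t}$ is also invariant under $E_{\mathcal A_i}$ and $E_{\mathcal B_i}$. As the factorization was arbitrary, $RF_{\kappa t}$ is additive. It is then contained in $H_i$, and hence in the kernel of $R$. Being also in the range of $R$, it is zero. This proves (4).

Since $F_\kappa=0$, induction gives $F_t\subseteq L^2(\mathcal G)$ for all $t>0$. Thus $L^2(\mathcal G)$ contains the orthogonal complement of $\ker T$. If $Tf=0$, then $E_{\mathcal X_{-i}}f=0$, so this complement contains $E_{\mathcal X_i}g$ for every $g\in L^2(\mathcal X_{-i})$. Hence $\mathcal G$ is sufficient under $Q$, and by Lemma 2 also under $P$. Because $M$ is reduced, $\mathcal G=\mathcal X_i$.

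The rest of (a) holds because $H_i\subseteq L_0^2(\mathcal X_i)$ and $P$ and $Q$ have the same null sets. For (b), let $p$ be the restriction of $E_{\mathcal A_i}$ to $H_i$, and apply (3) and the remark following (1). $\square$

From now on all expectations refer to $P$, under which the members of $H_i$ need not have any moments. Form the external orthogonal sum $H=H_1\oplus\dots\oplus H_n$. For $f=(f_1,\dots,f_n)\in H$, put

$$
\xi(f)=f_1+\dots+f_n,\qquad \varphi(f)=E\exp\bigl(\sqrt{-1}\,\xi(f)\bigr).
$$

The function $\varphi$ is continuous on $H$.

DEFINITION. An orthogonal projection $p$ of $H$ is *splitting* if it preserves every $H_i$ and

$$
\varphi(f)=\varphi(pf)\,\varphi(p^\perp f)\quad\text{for all } f\in H. \tag{5}
$$

The set of splitting projections is denoted by $\mathfrak P$. For $p\in\mathfrak P$, the model $(\sigma(pH_i))_{i\in U}$ is denoted by $M[p]$.

PROPOSITION 4. *Let $M$ be reduced and noisy. The map $p\mapsto M[p]$ is an order isomorphism from $\mathfrak P$ onto the factors of $M$, and the only complement of $M[p]$ is $M[p^\perp]$. Two commuting members of $\mathfrak P$ generate a Boolean algebra contained in $\mathfrak P$. If $p_1,p_2,\ldots\in\mathfrak P$ are mutually orthogonal, then $\sum p_k\in\mathfrak P$ and $M[\sum p_k]=\bigotimes M[p_k]$.*

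PROOF. Equation (5) says that $\xi(pH)$ and $\xi(p^\perp H)$ are independent. The first assertion thus follows from Theorem 3(b). If $p$ and $q$ commute, repeated use of (5) gives

$$
\varphi(f)=\varphi(pqf)\,\varphi(pq^\perp f)\,\varphi(p^\perp qf)\,\varphi(p^\perp q^\perp f).
$$

So the four pieces are independent, and every sum of them is splitting. The last assertion follows for finite sums by induction, and for countable sums by the continuity of $\varphi$. $\square$

**4. Incompatible factorizations and Gaussian factors.** Throughout this section $M$ is reduced and noisy. Let $N$ be the smallest closed subspace of $H$ that is invariant under $\mathfrak P$ and contains the ranges of all commutators $pq-qp$ with $p,q\in\mathfrak P$. Let $e$ be the projection onto $N$.

The projection $e$ preserves every $H_i$ and commutes with every member of $\mathfrak P$. A commutator maps $N^\perp$ into $N^\perp\cap N$, so the members of $\mathfrak P$ commute with each other on $N^\perp$.

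The next two results are an infinite-dimensional counterpart of Courtade's (2024) theorem. The first uses the classical method of finite differences [Kagan, Linnik and Rao (1973)].

LEMMA 5. *The variables $\xi(k)$, $k\in N$, are jointly normal.*

PROOF. Let $F$ be a continuous function on an open ball of $H$. Say that $F$ *ignores* a vector $k$ if it is constant on every segment in the ball that is parallel to $k$. The vectors ignored by $F$ form a closed subspace. Indeed, a segment parallel to $k+k'$ can be replaced by a fine staircase inside the ball with steps parallel to $k$ and $k'$, and limits are covered by continuity.

Choose $\delta>0$ so that $|\varphi(f)-1|<1/2$ for $\|f\|<8\delta$, and let $\psi$ be the principal logarithm of $\varphi$ on this ball. By (5),

$$
\psi(f)=\psi(pf)+\psi(p^\perp f),\qquad p\in\mathfrak P. \tag{6}
$$

Write $\Delta_gF(f)=F(f+g)-F(f)$. Let $V$ be the closed subspace of vectors that are ignored, on the ball of radius $4\delta$, by all the functions $\Delta_g\Delta_h\psi$ with $\|g\|,\|h\|<\delta$. We show that $N\subseteq V$.

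Take $p,q\in\mathfrak P$ and vectors $a\in pH$ and $b\in qH$ of norm less than $\delta$. By (6), $\Delta_a\psi$ ignores $p^\perp H$ and $\Delta_b\psi$ ignores $q^\perp H$. So on the ball of radius $6\delta$, the function $\Delta_a\Delta_b\psi$ ignores

$$
\overline{p^\perp H+q^\perp H}=(pH\cap qH)^\perp .
$$

This subspace contains the range of $pq-qp$, because that operator is skew-adjoint and vanishes on $pH\cap qH$. Replacing $p$ by $p^\perp$ or $q$ by $q^\perp$ does not change the range.

Now write $g=pg+p^\perp g$ and $h=qh+q^\perp h$. This expresses $\Delta_g\Delta_h\psi$ as a sum of four functions of the kind just considered, each translated by less than $2\delta$. Hence $V$ contains the range of $pq-qp$.

Next, (6) gives

$$
\Delta_g\Delta_h\psi=\Delta_{pg}\Delta_{ph}\psi+\Delta_{p^\perp g}\Delta_{p^\perp h}\psi .
$$

The first term ignores $V$ and $p^\perp H$, and therefore $pV$. The second ignores all of $pH$. Hence $pV\subseteq V$, and $N\subseteq V$ follows.

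For $k\in N$, the continuous function $t\mapsto\psi(tk)$ thus has vanishing third differences near 0. It is a polynomial of degree at most 2 there. Then $\xi(k)$ has all the moments of a normal distribution, possibly degenerate, and so it is normal. As $\xi$ is linear, the lemma follows. $\square$

The argument above sees $\varphi$ only near the origin, which is not enough to prove independence. For that we use conditional moments.

THEOREM 6. *The projection $e$ is splitting, and $M[e]$ is Gaussian.*

PROOF. Put $\mathcal C=\sigma(\xi(N^\perp))$ and $\mathcal C_p=\sigma(\xi(pN^\perp))$. Then $\mathcal C=\mathcal C_p\vee\mathcal C_{p^\perp}$ for $p\in\mathfrak P$. Any two members $p,q$ of $\mathfrak P$ commute on $N^\perp$, so they divide $\mathcal C$ into four independent fields. By (1), the operators $E_{\mathcal C_p}$ and $E_{\mathcal C_q}$ commute.

For $k_1,\dots,k_m\in N$, define

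$$
D(k_1,\dots,k_m)=E_{\mathcal C}\prod_j\xi(k_j)-E\prod_j\xi(k_j).
$$

This is a multilinear map into $L^2_0(\mathcal C)$. It is continuous in each argument, since normal variables that converge in probability converge in every $L^s$, $s<\infty$. We prove by induction on $m$ that $D=0$, the case $m=0$ being trivial.

Let $p\in\mathfrak P$, and suppose first that every $k_j$ lies in $pN$ or in $p^\perp N$. If both possibilities occur, then by (1) the conditional moment is a product of two conditional moments of lower degree. By the induction hypothesis it is constant, so $D=0$. If all the $k_j$ lie in $pN$, then $D\in L_0^2(\mathcal C_p)$, and similarly for $p^\perp N$. For arbitrary arguments, multilinearity now gives

$$
E_{\mathcal C_p}D(k_1,\dots,k_m)=D(pk_1,\dots,pk_m)=D(pk_1,k_2,\dots,k_m).
$$

Fix $k_2,\dots,k_m$ and put $\Lambda k=D(k,k_2,\dots,k_m)$. We have shown that $\Lambda p=E_{\mathcal C_p}\Lambda$. The kernel of $\Lambda$ is therefore a closed $\mathfrak P$-invariant subspace. It contains $(pq-qp)N=(pq-qp)H$, because $E_{\mathcal C_p}$ and $E_{\mathcal C_q}$ commute. So it is all of $N$, and the induction is complete.

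Polynomials in a Gaussian family are dense in the $L^2$ space of the field that it generates [Janson (1997)]. Hence $\xi(N)$ is independent of $\mathcal C$, that is, $e\in\mathfrak P$. By Lemma 5, $M[e]$ is Gaussian. $\square$

We obtain a form of the Kac–Bernstein theorem in which no addition is given on the domains.

COROLLARY 7. *Let a reduced noisy model have factorizations $(\mathcal A,\mathcal B)$ and $(\mathcal A',\mathcal B')$ such that, for every $i$, each of $\mathcal A_i,\mathcal B_i$ has trivial intersection with each of $\mathcal A'_i,\mathcal B'_i$. Then $N=H$, and the model is Gaussian.*

PROOF. Let $p$ and $q$ be the corresponding projections. By Theorem 3, each of $pH,p^\perp H$ meets each of $qH,q^\perp H$ only in 0. Since $p$ and $q$ commute on $N^\perp$, that space is contained in the sum of the four intersections. $\square$

The next lemma shows that a Gaussian model has no hidden nonlinear factors.

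LEMMA 8. *Let $G=(\sigma(\Gamma_i))$ be a reduced noisy Gaussian model. Its factorizations are exactly those generated by decompositions $\Gamma_i=\Gamma_i'\oplus\Gamma_i''$ in which $\Gamma_i'$ is orthogonal to $\Gamma_j''$ for all $i$ and $j$. In particular, all its factors are Gaussian.*

PROOF. Such decompositions clearly give factorizations. For the converse, apply the preceding results to the reduced noisy model $G\otimes G$. Write $\tilde\gamma$ for the copy of $\gamma\in\Gamma_i$ in the second factor. Let $p$ be the splitting projection of the first factor. The variables $\gamma+\tilde\gamma$ and the variables $\gamma-\tilde\gamma$ generate a second factorization, $(\mathcal A',\mathcal B')$, with projection $q$.

Let $f\in L_0^2(\sigma(\Gamma_i))$ have components $f^{(m)}$, $m\ge1$, in the Wiener chaos decomposition. Mehler's formula [Janson (1997)] gives

$$
\|E_{\mathcal A_i'}f\|^2=\|E_{\mathcal B_i'}f\|^2=\sum_{m\ge1}2^{-m}\|f^{(m)}\|^2 . \tag{7}
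$$

The same holds for the second copy. Hence the hypothesis of Corollary 7 is satisfied, and all members of $H_i$ are normal. In particular, they are square integrable.

Let $h\in pH_i$ and $f=h-Eh$. Since $h=qh+q^\perp h$, we have $f=E_{\mathcal A'_i}f+E_{\mathcal B'_i}f$. By (7), $\sum\|f^{(m)}\|^2=\sum 2^{1-m}\|f^{(m)}\|^2$, and therefore $f\in\Gamma_i$.

By Proposition 4, the fields in any factorization of $G$ are generated by subspaces of the spaces $pH_i$. They are thus generated by closed subspaces $\Gamma_i'$ and $\Gamma_i''$ of $\Gamma_i$. Independence gives the stated orthogonality. A member of $\Gamma_i$ orthogonal to both subspaces would be independent of $\sigma(\Gamma_i)$, so it is zero. $\square$

**5. The decomposition theorem.** Say that two factorizations have a *common refinement* if both arise by grouping the terms of a single product of four factors. Call a model *diffuse* if it has no prime factor and no nontrivial Gaussian factor.

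We need the Lévy–Itô theorem in the following form [Sato (1999), Theorems 11.5 and 19.2]. A stochastically continuous process in $\mathbb R^m$ that starts at 0 and has independent increments has a version that is right continuous with left limits. Its jumps form a Poisson process in time and space, with a $\sigma$-finite intensity that charges no fixed time. The process is the sum of a continuous centered Gaussian process, independent of the jumps, and a process each of whose coordinates is a function of the jumps of that coordinate. Its use below follows the idea of Feldman (1971).

THEOREM 9 (Unique factorization). *Every reduced noisy model $M$ has a decomposition*

$$
M=G\otimes D\otimes\bigotimes_{j\in J}M_j \tag{8}
$$

*in which $G$ is Gaussian, $D$ is diffuse, $J$ is at most countable and every $M_j$ is prime and not Gaussian. Any of the three parts may be trivial. Moreover:*

(a) *The factors of $M$ are exactly the products $G'\otimes D'\otimes\bigotimes_{j\in J'}M_j$, where $J'\subseteq J$, $D'$ is a factor of $D$, and $G'$ is a factor of $G$ of the form described in Lemma 8.*

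(b) *Any two factorizations of $D\otimes\bigotimes_j M_j$ have a common refinement.*

(c) *The factors $G$, $D$ and $M_j$ in* (8) *are unique, apart from the indexing of the $M_j$.*

(d) *$D$ is a Poisson model.*

PROOF. Let $\mathfrak B=\{p\in\mathfrak P: p\le e^\perp\}$. Each member of $\mathfrak B$ vanishes on $N$, so it commutes with every member of $\mathfrak P$. By Theorem 6 and Proposition 4, $\mathfrak B$ is a Boolean algebra with unit $e^\perp$, closed under countable orthogonal sums. Orthogonal families of nonzero projections are countable, because $H$ is separable.

Choose a maximal orthogonal family of nonzero members of $\mathfrak B$ whose factors are Gaussian, and let $g$ be the sum of $e$ and this family. Then $G=M[g]$ is a countable product of Gaussian models, and so it is Gaussian. By maximality, no nonzero splitting projection below $g^\perp$ has a Gaussian factor.

Let $r_j$, $j\in J$, be the atoms of $\mathfrak B$ below $g^\perp$, and put $d=g^\perp-\sum r_j$. A factor of a factor of $M$ is a factor of $M$. Hence each $M_j=M[r_j]$ is prime and not Gaussian, and $D=M[d]$ is diffuse. This proves (8).

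Every $p\in\mathfrak P$ is the orthogonal sum of the splitting projections $pg$, $pd$ and $pr_j$, and $pr_j$ is 0 or $r_j$. Together with Lemma 8, this proves (a). Part (b) holds because the members of $\mathfrak B$ commute.

For (c), consider another decomposition of the same kind, and apply (a) to each of its terms. Its Gaussian term has only Gaussian factors, by Lemma 8, so it lies in $G$. Its diffuse term has no part in $G$ and contains no $M_j$, so it lies in $D$. A non-Gaussian prime lies neither in $G$ nor in $D$, so it is one of the $M_j$. The projections of the terms add up to the identity. Therefore the two inclusions are equalities, and every $M_j$ occurs.

It remains to prove (d), and we may assume $d\ne0$. The algebra $\mathfrak B$ has no atoms below $d$, so $dH$ is infinite dimensional. Choose an orthonormal basis $f_1,f_2,\dots$ of $dH$ with each member in one of the spaces $H_i$, and put $K_i=\{k:f_k\in H_i\}$. The formula

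$$
w(p)=\sum_k2^{-k}\|pf_k\|^2
$$

defines a strictly positive, countably additive and atomless probability on $\{p\in\mathfrak B:p\le d\}$. Repeated halving and passage to monotone limits give an increasing family $p_t\in\mathfrak B$, $0\le t\le1$, with $p_1=d$ and $w(p_t)=t$. The last equation shows that $t\mapsto p_tf_k$ is continuous.

Put $Y_k(t)=\xi(p_tf_k)$. By Proposition 4, any finite number of these processes form a stochastically continuous process with independent increments. The $i$th field of $D$ is generated by the $Y_k$ with $k\in K_i$.

Let $W_k$ be the Gaussian part of $Y_k$. Let $\Pi$ be the set of points $(t,y)$ such that $y=(y_k)$ is the sequence of jumps of the $Y_k$ at time $t$ and $y\neq0$. Each set $\{(t,y):\max_{k\le m}|y_k|>1/m\}$ has finite intensity. For test functions that are supported on such a set and depend on finitely many coordinates, the Lévy–Itô theorem shows that $\Pi$ has the Laplace functional of a Poisson process. A monotone class argument extends this to all nonnegative test functions. So $\Pi$ is a Poisson process, and in the same way it is independent of $(W_k)$.

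Let $\Pi_i$ consist of the points $(t,(y_k)_{k\in K_i})$, taken over those $(t,y)\in\Pi$ for which this subsequence is not zero. The $i$th field of $D$ is then

$$
\sigma(W_k:k\in K_i)\vee\sigma(\Pi_i).
$$

This is a factorization of $D$ into a Gaussian model and a Poisson model. Since $D$ is diffuse, the Gaussian one is trivial. $\square$

If $M$ is noisy but not reduced, the theorem applies to its reduction. By Lemma 1, it then describes the reduction of every factor of $M$.

**6. Discrete models.** For countable domains only the primes remain.

COROLLARY 10. *Let $M$ be a reduced model with countable domains in which no nonconstant function of one variable is determined by the others. Then $M$ is the product of its prime factors, and every factor is the product of some of them. The isomorphism classes of such models with finite domains form a free commutative monoid under $\otimes$.*

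PROOF. A nontrivial Gaussian factor would provide a function of some $x_i$ with a normal distribution. If $D$ were nontrivial, some $Y_k$ would, with positive probability, have a jump exceeding some $\varepsilon>0$ in size. The time of the first such jump is a function of one $x_i$, and it takes each value with probability zero. Neither is possible for a countable domain. With finite domains there are only finitely many nontrivial independent factors, and the class is closed under products by Lemma 1 and the argument following (2). Theorem 9 now gives all the assertions. $\square$

Within this class of finite models, common factors can be cancelled, and models with isomorphic $k$th powers are isomorphic. Furthermore, the independence statements of any strictly positive finite model are those common to a canonical list of primes, namely the primes of its reduction.

In the strictly positive case there is a separate combinatorial route, which also yields an algorithm. It is in the spirit of the factorization theory of finite structures [McKenzie (1971)]. We use the Sabidussi–Vizing theorem and its algorithmic form [Hammack, Imrich and Klavžar (2011)]: a finite connected graph is a Cartesian product of prime graphs, every representation of it as a Cartesian product arises by grouping these prime coordinates, and the coordinates can be computed in polynomial time.

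THEOREM 11. *The prime factors of a reduced, strictly positive model with finite domains can be computed in polynomial time from its full table of rational probabilities.*

PROOF. For two values $s,t$ of $x_i$, let

$$
h(s,t)=\log\max_{r,r'}\frac{P(s,r)P(t,r')}{P(s,r')P(t,r)},
$$

where $r$ and $r'$ range over the values of $x_{-i}$. This is Hilbert's projective distance between two rows of the table. It is a metric because the model is reduced. The algorithm has three steps.

*Step 1.* For each $i$, join distinct values $s$ and $t$ by an edge unless some third value $v$ satisfies $h(s,v)+h(v,t)=h(s,t)$.

*Step 2.* Compute the prime Cartesian coordinates of each of these $n$ graphs.

*Step 3.* Among all sets of coordinates so obtained, output the minimal nonempty sets that are independent of their complements.

Each graph is connected, by induction on the finitely many values of $h$. In a factorization of $M$ we have $h=h'+h''$, where $h'$ and $h''$ are the metrics of the factors. Two values that differ in both components are not adjacent. Two values that agree in one component are adjacent exactly when their other components are. So the factorization represents each graph as a Cartesian product, and it is therefore among those examined in Step 3.

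If the table has $m$ entries, there are at most $\log_2m$ coordinates in all, and Step 3 examines at most $m$ sets. The comparisons in Step 1 are exact, since $\exp h$ is rational. $\square$

**7. Identifiability of independent sources.** Suppose that each attribute is a time point or a view, at which an unknown invertible mixture of independent sources is observed. The sources are then factors of the observed model. The next theorem says exactly when no other factors exist.

THEOREM 12. *Let $M=M_1\otimes\dots\otimes M_m$ be reduced and noisy, with every $M_j$ prime. Then every factor of $M$ is a product of some of the $M_j$ if and only if no two of the $M_j$ are isomorphic Gaussian models.*

PROOF. If two are isomorphic and Gaussian, the sums $\gamma+\tilde\gamma$ in the proof of Lemma 8 generate a factor that is not such a product.

For the converse, Theorem 9(c) shows that $D$ is trivial and that $G$ is the product of the Gaussian $M_j$. By Theorem 9(a), we may assume that all the $M_j$ are Gaussian, say $M_j=(\sigma(\Gamma_i^j))$.

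Let $\Gamma^j$ be the external orthogonal sum of $\Gamma^j_1,\dots,\Gamma^j_n$. It carries a family of self-adjoint operators, consisting of the $n$ projections onto the summands and the covariance operator. By Lemma 8, the factors of $M_j$ correspond to the orthogonal projections that commute with this family. As $M_j$ is prime, the only such projections are 0 and 1. By the spectral theorem, every self-adjoint operator commuting with the family is a scalar.

In the same way, a factor of $M$ corresponds to an orthogonal projection of $\bigoplus_j\Gamma^j$ whose blocks $B_{jl}:\Gamma^l\to\Gamma^j$ intertwine the families. Both $B_{jl}^*B_{jl}$ and $B_{jl}B_{jl}^*$ are scalars. A nonzero block is therefore a multiple of a surjective isometry that preserves attributes and covariances, and this gives an isomorphism of $M_l$ with $M_j$. So $B_{jl}=0$ for $j\ne l$, and each $B_{jj}$ is 0 or 1. $\square$

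For real variables, primeness follows from mild conditions.

DEFINITION. A *simple source* is a reduced model whose variables range over open intervals, whose joint density is positive and continuously differentiable, and whose attributes cannot be divided into two independent nonempty sets.

For example, a positive $C^2$ density $p(s_1,s_2)$ on an open rectangle defines a simple source if $\partial_1\partial_2\log p$ never vanishes. This is the uniform dependence condition of Hyvärinen and Morioka (2017).

LEMMA 13. *Every simple source is prime.*

PROOF. Let $(\mathcal A,\mathcal B)$ be a factorization, and fix $i$. Represent $x=x_i$ as $(a,b)$ and $r=x_{-i}$ as $(a',b')$, according to the two factors. In the notation of Lemma 2, $L(x,r)=L'(a,a')L''(b,b')$, and all three functions are positive almost everywhere.

Draw $a'$, $\tilde a'$ and $b'$ independently, with $\tilde a'$ distributed as $a'$. Put $r=(a',b')$ and $\tilde r=(\tilde a',b')$. Let $p$ be the joint density. With probability one, the continuously differentiable function

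$$
\alpha(x)=p(x,r)/p(x,\tilde r)
$$

is almost everywhere proportional to $L'(a,a')/L'(a,\tilde a')$, and so it is $\mathcal A_i$-measurable. If $\alpha$ were constant with probability one, $L'$ would be a function of $a$ times a function of $a'$. Then $\mathcal A_i$ would be independent of $\mathcal A_{-i}$, and hence trivial, since $\mathcal A$ is reduced.

Thus, if $\mathcal A_i$ is nontrivial, some such $\alpha$ is nonconstant, and hence one-to-one on an interval. On the event that $x$ lies in that interval, $b$ agrees with a measurable function of $a$. Since $a$ and $b$ are independent, the distribution of $b$ has an atom. Symmetrically, if $\mathcal B_i$ is nontrivial, the distribution of $a$ has an atom.

Both cannot happen, because $x$ has no atom. So every attribute belongs wholly to one factor. The two sets of attributes thus obtained are independent, and one of them must be empty. $\square$

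COROLLARY 14. *Let $s^1,\dots,s^m$ be independent simple sources, where $s^j=(s^j_1,\dots,s^j_n)$. Let $t^1,\dots,t^m$ be independent nonconstant random vectors such that*

$$
x_i=f_i(s_i^1,\dots,s_i^m)=g_i(t_i^1,\dots,t_i^m),\qquad i\in U,
$$

*where the $f_i$ and $g_i$ are measurable and one-to-one outside null sets. Suppose that no two of the $s^j$ are isomorphic Gaussian models. Then, after a permutation of the $t^j$, the variables $t_i^j$ and $s_i^j$ are almost surely functions of each other for all $i$ and $j$. If two of the $s^j$ are isomorphic Gaussian models, this conclusion fails for some choice of the $t^j$ and $g_i$.*

PROOF. The observed model is the product of the $s^j$. It is reduced by Lemma 1 and satisfies (N2), and the $s^j$ are prime by Lemma 13. By Theorem 12, the $t^j$ are the products of $m$ nonempty sets of sources. These sets are disjoint by independence, so each has one member. In the excluded case, replace the two Gaussian sources by their sums and differences in Gaussian coordinates. $\square$

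**8. Examples.** We first show that both hypotheses of Theorem 9 are needed. Let $z$ have six values, with probabilities proportional to $(1,2,4,8,16,32)$. This distribution is the product of those proportional to $(1,2,4)$ and $(1,8)$. It is also the product of those proportional to $(1,2)$ and $(1,4,16)$. The model $x_1=x_2=z$ is reduced but not noisy. The model with $x_1=z$ and $x_2$ constant is noisy but not reduced. Each has two prime factorizations that differ even up to isomorphism.

For general domains, noisiness cannot be weakened to the mere absence of shared events. Let $S$ be the compact dual of the discrete group $\mathbb Q$, with characters $\chi_q$, $q\in\mathbb Q$. Let $\jmath:\mathbb R\to S$ be defined by $\chi_q(\jmath(z))=\exp(\sqrt{-1}\,qz)$. Take $x_1$ uniform on $S$ and $x_2=x_1+\jmath(z)$, with $z$ an independent standard normal variable. The operator (2) multiplies $\chi_q$ by $\exp(-q^2)$. Hence this model $M$ is reduced, and $\mathcal X_1\cap\mathcal X_2$ is trivial.

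The group $S$ is a vector space over $\mathbb Q$, so the rotation with cosine $3/5$ and sine $4/5$ gives a second factorization of $M\otimes M$. At each attribute, either of its factors is independent of either original factor. If the conclusions of Theorem 9 held for $M\otimes M$, parts (a) and (b) would make $M$ Gaussian. The space $\Gamma_1$ would then be invariant under $T$ and would contain an eigenfunction. This is impossible, because all eigenfunctions of $T$ are bounded.

Finally, the diffuse part does occur. Let $\Pi_0,\Pi_1,\Pi_2$ be independent Poisson processes on $(0,1)$ with intensities $t\,dt$, $dt$ and $dt$. Put $x_1=\Pi_0+\Pi_1$ and $x_2=\Pi_0+\Pi_2$. In the Poisson chaos expansion [Last and Penrose (2018)], conditional expectation from one variable to the other multiplies the kernel of order $m$ by $\prod_{k\le m}t_k/(1+t_k)$. This operator has dense range, and its norm on functions of mean zero is $1/2$. So the model is reduced and noisy.

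Each variable has an atom at the empty configuration, so there is no nontrivial Gaussian factor. The restrictions to subintervals are factors. By Theorem 9(a) and bisection, a non-Gaussian prime would lie in the restrictions to arbitrarily short intervals. These are empty with probability tending to 1, so no such prime exists. The model is therefore diffuse.

**9. Summary.** Table 1 lists the parts of (8) that can be nontrivial in several classes of reduced noisy models.

TABLE 1
*Factors of reduced noisy models*

| Class | Gaussian part | Diffuse Poisson part | Non-Gaussian primes | Common refinements always exist |
|---|---|---|---|---|
| Finite domains | No | No | Finitely many | Yes |
| Countable domains | No | No | At most countably many | Yes |
| No Gaussian factor | No | Possible | At most countably many | Yes |
| Gaussian | Yes | No | None | No |
| Unrestricted | Possible | Possible | At most countably many | No |

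In a reduced noisy model, the dependence among the variables makes all factorizations linear in one system of coordinates (Theorem 3). Factorizations can be incompatible only on a Gaussian factor (Theorem 6), and what remains consists of a Poisson model and uniquely determined primes (Theorem 9). These results concern exact factorizations. We give no bounds for approximate ones, and no classification of models that are not noisy.

## REFERENCES

BERNSTEIN, S. N. (1941). On a property characterizing the law of Gauss (in Russian). *Trudy Leningrad. Politekhn. Inst.* **3** 21–22.

COURTADE, T. A. (2024). Rigid characterizations of probability measures through independence, with applications. arXiv:2403.06615.

DE RHAM, G. (1952). Sur la réductibilité d'un espace de Riemann. *Comment. Math. Helv.* **26** 328–344.

FELDMAN, J. (1971). Decomposable processes and continuous products of probability spaces. *J. Funct. Anal.* **8** 1–51.

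GEIGER, D. and PEARL, J. (1993). Logical and algorithmic properties of conditional independence and graphical models. *Ann. Statist.* **21** 2001–2021.

GRESELE, L., RUBENSTEIN, P. K., MEHRJOU, A., LOCATELLO, F. and SCHÖLKOPF, B. (2019). The incomplete Rosetta stone problem: identifiability results for multi-view nonlinear ICA. In *Proceedings of the 35th Conference on Uncertainty in Artificial Intelligence*.

HÄLVÄ, H., LE CORFF, S., LEHÉRICY, L., SO, J., ZHU, Y., GASSIAT, E. and HYVÄRINEN, A. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. In *Advances in Neural Information Processing Systems* **34**.

HAMMACK, R., IMRICH, W. and KLAVŽAR, S. (2011). *Handbook of Product Graphs*, 2nd ed. CRC Press, Boca Raton, FL.

HYVÄRINEN, A. and MORIOKA, H. (2017). Nonlinear ICA of temporally dependent stationary sources. *Proc. Mach. Learn. Res.* **54** 460–469.

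HYVÄRINEN, A. and PAJUNEN, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* **12** 429–439.

JANSON, S. (1997). *Gaussian Hilbert Spaces*. Cambridge Univ. Press.

KAC, M. (1939). On a characterization of the normal distribution. *Amer. J. Math.* **61** 726–728.

KAGAN, A. M., LINNIK, YU. V. and RAO, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley, New York.

LAST, G. and PENROSE, M. (2018). *Lectures on the Poisson Process*. Cambridge Univ. Press.

MCKENZIE, R. (1971). Cardinal multiplication of structures with a reflexive relation. *Fund. Math.* **70** 59–101.

SATO, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge Univ. Press.

SCHELL, A. and OBERHAUSER, H. (2023). Nonlinear independent component analysis for discrete-time and continuous-time signals. *Ann. Statist.* **51** 487–518.

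SPREKELER, H., ZITO, T. and WISKOTT, L. (2014). An extension of slow feature analysis for nonlinear blind source separation. *J. Mach. Learn. Res.* **15** 921–947.

TSIRELSON, B. (2014). Noise as a Boolean algebra of $\sigma$-fields. *Ann. Probab.* **42** 311–353.

TSIRELSON, B. and VERSHIK, A. M. (1998). Examples of nonlinear continuous tensor products of measure spaces and non-Fock factorizations. *Rev. Math. Phys.* **10** 81–145.

WITSENHAUSEN, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* **28** 100–113.

ZHAO, G. (2026). Stochastic operator algebras: intrinsic cumulant geometry. arXiv:2606.29292.
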